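\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\allowdisplaybreaks

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\ketbra}[1]{\ket{#1}\bra{#1}}

\title{{\bf A quantum Johnson-Lindenstrauss lemma without postselection}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scaled random projection onto $O(\epsilon^{-2}\log n)$ dimensions
preserves the geometry of $n$ unit vectors up to error $\epsilon$, but it
is not a physical operation. Sen's quantum Johnson-Lindenstrauss transform
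applies one of many such projections, and the user cannot choose which. We
show that a few extra copies of the unknown input make the choice possible,
and we determine how many are needed. For any set of $n$ pure states, there
is a channel that takes $k$ copies of an unknown member and outputs its
image under a fixed Johnson-Lindenstrauss map, to within trace distance
$\epsilon$, on
\[
O\Big(\frac{\log n}{\epsilon^2 k} + \log\log n + \log\frac{1}{\epsilon}\Big)
\]
qubits. The other $k-1$ copies are returned almost undisturbed. Up to a
constant factor, no distance preserving channel does better, for every $k$
if $\epsilon$ is a small constant and for
$k \geq \epsilon^{-2}\log(1/\epsilon)$ in general.

The transform extends to noisy states, mixed states of low rank and unions
of subspaces. For $k \leq \ln n$ it also preserves the fidelity of a
completely arbitrary input with each of the $n$ given states. The proof
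uses Frenkel's integral formula for relative entropy to build a filter after
which the scaled projection becomes a contraction. As an application, we
find the communication cost of comparing two unknown states.
\end{abstract}

\section{Introduction}
The lemma of Johnson and Lindenstrauss~\cite{JL} is useful because one
linear map $T$ serves all the data. Points can be compressed at different
times and places, and compared afterwards. Is the same possible when the
points are unknown quantum states?

Sen~\cite{Sen} proposed the following transform. Apply a unitary $U$ from an
approximate $t$-design on $\C^{d_1}$, split the coordinates into blocks of
size $d_2$, and measure the name $j$ of the block. Up to normalisation, this
applies the map
\begin{equation}
\label{eq:T}
T_j := \sqrt{d_1/d_2}\;\Pi_j U,
\end{equation}
where $\Pi_j : \C^{d_1} \to \C^{d_2}$ keeps the $j$th block. He proved that
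with high probability every $T_j$ approximately preserves the inner products
of $n$ given states. He also pointed out the main obstacle to using this.
The name $j$ is nearly uniform, so two states almost never undergo the same
map, and postselecting on $j = 1$ consumes about $d_1/d_2$ copies. Harrow,
Montanaro and Short~\cite{HMS} had shown that some such obstacle is
unavoidable. A channel acting on one copy of an arbitrary pure state needs
output dimension $\Omega(d_1)$ to preserve Frobenius distances, and
$\Omega(\sqrt{d_1})$ to preserve trace distances.

In this paper we show that, for a known set of $n$ states, the block name
can be chosen at will once
\[
d_2 \geq n^{O(1/(\epsilon^2 k))} \cdot
\mathrm{poly}(k, \log n, \log d_1, 1/\epsilon),
\]
where $k$ is the number of available copies. So a constant number of copies
brings the dimension down to $n^{0.01}$, and the exponent keeps falling in
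proportion to $1/k$. The output is close to the pure state proportional to
$T_1\ket{\psi}$, and the extra copies act only as a catalyst. We also prove
a matching lower bound for arbitrary channels, including those with mixed
outputs. Until the output is down to $O(\log(\epsilon^{-2}\log n))$ qubits,
and for $k \geq \epsilon^{-2}\log(1/\epsilon)$, the optimal tradeoff is
\[
(\text{copies of the input}) \times (\text{qubits of output})
\;=\; \Theta(\epsilon^{-2}\log n).
\]
The right hand side is the classical Johnson-Lindenstrauss dimension.

The input need only be close to the given set, and the noise tolerated per
copy does not shrink with $k$. Thus $n$ may be the $\epsilon$-covering
number of an infinite family. For example, take all product states of $N$
qubits, a constant $\epsilon$ and $k = \sqrt{N}$. Our channel outputs an
accurate Johnson-Lindenstrauss image on $O(\sqrt{N}\log N)$ qubits. It cannot
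be doing this by learning the state: the usual symmetric subspace bound
shows that any estimate of a random product state has expected fidelity at
most $(\frac{k+1}{k+2})^N = e^{-\Theta(\sqrt{N})}$.

Our channel depends on the given set, although $T_j$ does not. Unlike Sen's
transform, it is not claimed to have a small circuit. We show in
Section~\ref{sec:application} that in general it cannot have one if
pseudorandom states exist.

\paragraph{Related work:}
To our knowledge, only the two ends of the tradeoff were known. For one
copy, Winter's identification codes~\cite{Winter} preserve trace distances
with highly mixed outputs of dimension $O(\sqrt{d_1})$, and~\cite{HMS}
extends this to $O(\sqrt{r d_1})$ for states of rank $r$. Fawzi, Hayden and
Sen~\cite{FHS} use few qubits but also keep about $\log d_1$ classical bits.
At the other end, $O(\log n)$ copies suffice to identify the state to
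constant accuracy, for instance by classical shadows~\cite{HKP}. After that
any image can be prepared. Stark and Harrow~\cite{SH} compress states and
measurements given by classical descriptions. The random dimension reduction
of Lowe and Tan~\cite{LT} uses many copies, but acts jointly on the copies of
the states to be compared. Anshu, Landau and Liu~\cite{ALL} study the
comparison of separately held states by classical communication.

The intuition for our exponent comes from the state merging protocol of
Horodecki, Oppenheim and Winter~\cite{HOW}. There, a random projection of $A$
is asymptotically reversible with the help of $B$ if it retains entropy
$H(A|B)$. Bounding the information in one more sample by the chain rule is a
familiar step in statistics~\cite{YB} and in de Finetti theorems~\cite{BH}.
The loss of $\epsilon^{-2}$ in passing to a one-shot statement resembles the
substate theorem~\cite{JRS}. Our main new ingredient is
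Proposition~\ref{prop:filter}, which makes this passage in the presence of
quantum side information and for all inputs at once.

\section{Preliminaries}
\label{sec:preliminaries}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm
of a matrix, and $\|\cdot\|_1$, $\|\cdot\|_2$ for the trace and Frobenius
norms. The trace distance is
$\dist(\rho,\sigma) := \frac12\|\rho-\sigma\|_1$. It satisfies
\begin{equation}
\label{eq:fvdg}
\dist(\rho,\sigma)^2 \leq 1 - \|\sqrt{\rho}\sqrt{\sigma}\|_1^2.
\end{equation}
The positive part of a Hermitian matrix $M$ is $M_+$, and
$P^\perp := I - P$ for a projection $P$. An operator on one tensor factor is
extended by the identity on the others. Entropies are in nats and $\log$ is
to base two. The letters $C, C_1, C_2$ denote absolute constants.

\subsection{Unitary designs and Gaussian series}
As in~\cite{Sen}, we use approximate designs in the form introduced by
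Hastings and Harrow~\cite{HH}.
\begin{definition}[{\bf Tensor product expander}]
A random $d \times d$ unitary $U$ is a $(d,\lambda,t)$-TPE if, for every
operator $M$ on $(\C^d)^{\otimes t}$, the expectation of
$U^{\otimes t} M (U^\dagger)^{\otimes t}$ is within Frobenius distance
$\lambda\|M\|_2$ of its value under the Haar measure.
\end{definition}
Random circuits of size $\mathrm{poly}(t,\log d,\log(1/\lambda))$ have this
property~\cite{BHH}.

For a random matrix $Z$, put $\|Z\|_{L_t} := (\E\|Z\|^t)^{1/t}$. The
following form of the noncommutative Khintchine inequality is obtained by
integrating the tail bound of~\cite[Theorem~1.5]{Tropp}.
\begin{fact}
\label{fact:khintchine}
Let $t \geq 2$. Let $Z_i$ be fixed matrices with at most $e^t$ rows and
columns, and let $\xi_i$ be independent standard complex Gaussians. Then
\[
\Big\|\sum_i \xi_i Z_i\Big\|_{L_t} \leq C_1\sqrt{t}\,
\max\Big\{\Big\|\sum_i Z_i Z_i^\dagger\Big\|,
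\Big\|\sum_i Z_i^\dagger Z_i\Big\|\Big\}^{1/2}.
\]
\end{fact}

\subsection{Conditional mutual information}
For a state $\omega$ on $A \otimes B$ and $z > 0$, define
\[
h_\omega(z) := \Tr\big(\omega - z^{-1} I_A \otimes \omega_B\big)_+
= \max_{0 \leq Q \leq I}
\Tr Q\big(\omega - z^{-1} I_A \otimes \omega_B\big).
\]
This number lies in $[0,1]$ and is convex in $\omega$.
\begin{fact}
\label{fact:frenkel}
Suppose a classical variable $Y$ equals $y$ with probability $\mu_y$, in
which case $A \otimes B$ is in state $\rho^y$. Let
$\rho := \sum_y \mu_y\rho^y$. Then
\[
I(Y:A|B) = \int_0^\infty
\Big(\sum_y \mu_y h_{\rho^y}(z) - h_\rho(z)\Big)\frac{dz}{z}.
\]
\end{fact}
\begin{proof}
Frenkel's formula~\cite{Frenkel}, in the form given in~\cite{HT}, states that
for density matrices $\omega, \tau$,
\[
D(\omega\|\tau) = \int_1^\infty \Big(\frac{\Tr(\omega - s\tau)_+}{s} +
\frac{\Tr(\tau - s\omega)_+}{s^2}\Big) ds.
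\]
Replace $s$ by $1/s$ in the second term and use
$\Tr(-M)_+ = \Tr M_+ - \Tr M$. This gives
\[
D(\omega\|\tau) = \int_0^\infty
\big(\Tr(\omega - s\tau)_+ - (1-s)_+\big)\frac{ds}{s}.
\]
With $d := \dim A$, take $\tau = d^{-1}I_A \otimes \omega_B$ and $s = d/z$.
The left side becomes $\ln d - H(A|B)_\omega$. Now subtract the identity for
$\omega = \rho$ from the average of the identities for $\omega = \rho^y$.
\end{proof}

\subsection{Polynomials on the sphere}
\begin{fact}
\label{fact:sphere}
Let $d \geq 2$ and $\ell \geq 1$. There is a distribution $\nu$ on at most
$(d+1)^{2\ell}$ points of the unit sphere of $\R^d$ that agrees with the
uniform measure on all polynomials of degree at most $2\ell$. Under either
measure, a real polynomial of degree at most $\ell$, whose modulus is at most
one on the whole sphere, has variance at most $\ell^2/(d-1)$.
\end{fact}
\begin{proof}
The first claim is Carath\'eodory's theorem applied to the vector of all
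monomials of degree at most $2\ell$. On a great circle, the polynomial in the
second claim is a trigonometric polynomial of degree at most $\ell$. By
Bernstein's inequality, its gradient along the sphere has length at most
$\ell$. The claim follows from Poincar\'e's inequality, since the spherical
Laplacian has spectral gap $d-1$.
\end{proof}
Suppose $R(u)$ is a Hermitian $D \times D$ matrix whose entries are
polynomials of degree at most $\ell$, with $\|R(u)\|_1 \leq 1$ on the sphere.
Expanding it in an orthonormal basis of Hermitian matrices gives, under
either measure,
\begin{equation}
\label{eq:variance}
\E\|R - \E R\|_2^2 \leq \frac{D^2\ell^2}{d-1}.
\end{equation}

\section{A quantum Johnson-Lindenstrauss transform with a chosen block}
\label{sec:qjl}
Let $A := \C^{d_1}$ hold the first copy of the input, and let
$B := (\C^{d_1})^{\otimes(k-1)}$ hold the others. Fix subspaces
$V_1,\ldots,V_n$ of $A$ of dimension at most $r$, with projections
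$P_1,\ldots,P_n$. A set of $n$ pure states is the case $r = 1$.

The map $T_j$ cannot be applied deterministically because its norm is
$\sqrt{d_1/d_2}$. We shall precede it by a filter $F$ acting on all the
copies. The filter will satisfy $\Tr_A(FF^\dagger) \leq mI$. One can think of
this condition as saying that $B$ confines $A$ to a list of $m$ directions,
although the list is never measured. Our first proposition says that such a
filter can let through everything that concerns the subspaces $V_x$.
\begin{proposition}
\label{prop:filter}
Let $0 < \delta < 1$ and $m := r\delta^{-2}(2n)^{1/(\delta k)}$. There is an
operator $F$ on $A \otimes B$ with $\|F\| \leq 1$ and
$\Tr_A(FF^\dagger) \leq m I_B$ such that, for every state $\sigma$ on
$\C^{d_1}$ and every $x \in [n]$,
\begin{align}
1 - \re\Tr[F\sigma^{\otimes k}]
&\leq 2\Tr[P_x^\perp\sigma] + 10\delta, \label{eq:F1}\\
\Tr[(I-F)^\dagger P_x (I-F)\,\sigma^{\otimes k}]
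&\leq 10\delta\Big(1 + \frac{k}{\ln 2n}\Big). \label{eq:F2}
\end{align}
\end{proposition}
The second says that, after any such filter, $T_j$ is almost an isometry.
\begin{proposition}
\label{prop:isometry}
Let $b : K \to A \otimes B$ be a linear map with $\|b\| \leq 1$ and
$\Tr_A(bb^\dagger) \leq mI_B$, where $1 \leq m \leq d_2 \leq d_1$. Let
$t \geq 2$ be an even integer such that $K$ and $A \otimes B$ have dimension
at most $e^t$. Let $U$ be a $(d_1, d_1^{-3t}, t)$-TPE. Then for each fixed
$j$,
\[
\big\| b^\dagger (T_j^\dagger T_j - I)\, b \big\|_{L_t}
\leq C_2\, t\sqrt{m/d_2}.
\]
\end{proposition}
These are proved in Sections~\ref{sec:filterproof}
and~\ref{sec:isometryproof}. Together they give our main result. In its
statement, $\ket{\bot}$ is a failure flag orthogonal to $\C^{d_2}$.
\begin{theorem}
\label{thm:qjl}
Let $0 < \epsilon,\gamma < 1$. Let $t$ be the least even integer that is at
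least $\ln(2n^2d_1^k/\gamma)$, and let $d_2$ be a divisor of $d_1$ with
\[
d_2 \geq C\,\epsilon^{-8}\, t^2\, r\,(2n)^{200/(\epsilon^2 k)}.
\]
Let $U$ be a $(d_1, d_1^{-3t}, t)$-TPE. With probability at least $1-\gamma$
over $U$, for every block name $j$ there is a channel $\Lambda$ from
$A \otimes B$ to $(\C^{d_2} \oplus \C\ket{\bot}) \otimes B$ with the following
properties, where $T := T_j$.
\begin{enumerate}
\item
On each subspace $V_x + V_y$, the map $T$ is within $\epsilon^2/200$ of an
isometry in operator norm.
\item
For every state $\sigma$ and every $x$ with
$\eta := \Tr[P_x^\perp\sigma] < 1$,
\[
\dist\left(\Lambda(\sigma^{\otimes k}),\;
\frac{TP_x\sigma P_xT^\dagger}{\Tr[TP_x\sigma P_xT^\dagger]}
\otimes \sigma^{\otimes(k-1)}\right) \leq \epsilon + 4\sqrt{\eta}.
\]
\item
If $k \leq \ln 2n$, then for every state $\sigma$, every $x$ and every
operator $0 \leq O \leq P_x$,
\[
\big|\Tr[\,TOT^\dagger\,\Lambda(\sigma^{\otimes k})] - \Tr[O\sigma]\big|
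\leq \epsilon.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\delta := \epsilon^2/200$ and take $F$ and $m$ from
Proposition~\ref{prop:filter}. Let $P_{xy}$ project onto $V_x + V_y$. Define
\[
b_{xy} := \frac{1}{\sqrt2}\begin{pmatrix} F & P_{xy} \end{pmatrix} :
(A \otimes B) \oplus (A \otimes B) \to A \otimes B.
\]
Then $\|b_{xy}\| \leq 1$ and
$\Tr_A(b_{xy}b_{xy}^\dagger) \leq \frac12(m + 2r)I \leq mI$. If $C$ is large
enough, then $eC_2t\sqrt{m/d_2} \leq \delta/2$. So by
Proposition~\ref{prop:isometry} and Markov's inequality,
$\|b_{xy}^\dagger(T_j^\dagger T_j - I)b_{xy}\| \leq \delta/2$ except with
probability $e^{-t}$. There are at most $n^2d_1$ triples $(x,y,j)$, so the
bound holds for all of them with probability at least $1-\gamma$.

Fix such a $U$ and any $j$, and write $\Delta := T^\dagger T - I$. Looking at
the blocks of $b_{xy}^\dagger\Delta b_{xy}$, we get
\[
\|F^\dagger\Delta F\| \leq \delta, \qquad
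\|P_{xy}\Delta F\| \leq \delta, \qquad
\|P_{xy}\Delta P_{xy}\| \leq \delta.
\]
The third bound and the polar decomposition give part~1. The first bound
shows that
\[
W := \frac{(T \otimes I_B)F}{1+\delta}
\]
is a contraction. Hence, for any fixed state $\tau$ on $B$,
\[
\Lambda(\omega) := W\omega W^\dagger +
\Tr[(I - W^\dagger W)\omega]\;\ketbra{\bot} \otimes \tau
\]
is a channel. The second bound gives
\begin{equation}
\label{eq:close}
\|P_xT^\dagger W - P_xF\| \leq 2\delta.
\end{equation}

Let $\Psi$ be a unit vector purifying $\sigma^{\otimes k}$. For part~2, set
$\theta := 1 - \re\langle\Psi, F\Psi\rangle$. By~\eqref{eq:F1},
$\theta \leq 2\eta + 10\delta$. Since $F$ is a contraction,
$\|F\Psi - \Psi\|^2 \leq 2\theta$, and so
\[
|\langle P_x^\perp\Psi, F\Psi\rangle| \leq \eta + \sqrt{2\eta\theta}
\leq \tfrac32\eta + \theta.
\]
Put $v := TP_x\Psi$. Then $v/\|v\|$ purifies the target state, and
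$\|v\|^2 \leq 1+\delta$. By~\eqref{eq:close},
\[
\re\langle v, W\Psi\rangle
\geq \re\langle P_x\Psi, F\Psi\rangle - 2\delta
\geq 1 - 2\theta - \tfrac32\eta - 2\delta
\geq 1 - 6\eta - 22\delta.
\]
Therefore $|\langle v, W\Psi\rangle|^2/\|v\|^2 \geq 1 - 12\eta - 46\delta$.
Apply~\eqref{eq:fvdg} and discard the purifying system. The trace distance in
part~2 is at most $\sqrt{12\eta + 46\delta} \leq \epsilon + 4\sqrt{\eta}$.

For part~3, put $u := P_xT^\dagger W\Psi$ and $u' := P_x\Psi$. The two traces
in the statement equal $\langle u, Ou\rangle$ and $\langle u', Ou'\rangle$.
By~\eqref{eq:close} and~\eqref{eq:F2},
\[
\|u - u'\| \leq 2\delta + \sqrt{20\delta} \leq \epsilon/3.
\]
So the traces differ by at most
$\frac{\epsilon}{3}(2 + \frac{\epsilon}{3}) \leq \epsilon$.
\end{proof}

Parts~1 and~2 show that the first output register preserves, to within
$3\epsilon$, the trace distance between any two states each supported in some
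$V_x$. Indeed, the two outputs are each within $\epsilon + \epsilon^2/200$ of
the images of the inputs under a common isometry. In particular, $n$ mixed
states of rank $r$ can be compressed to $\log r$ qubits plus an overhead of
\[
O\big(\epsilon^{-2}k^{-1}\log n + \log t + \log(1/\epsilon)\big).
\]
Part~3 makes no promise about $\sigma$ at all.

\section{A matching lower bound}
\label{sec:lower}
Let $q(n,k,\epsilon)$ be the least $q$ with the following property. For every
set of at most $n$ pure states, in any dimension, there is a channel $\Lambda$
with a $q$-qubit output such that
\begin{equation}
\label{eq:preserve}
\big|\dist(\Lambda(\psi^{\otimes k}),\Lambda(\phi^{\otimes k})) -
\dist(\psi,\phi)\big| \leq \epsilon
\end{equation}
for all $\psi,\phi$ in the set. The channel may depend on the set, may
destroy all the copies, and may output mixed states.
\begin{theorem}
\label{thm:tight}
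Let $0 < \epsilon \leq 1/10$, $n \geq 1/\epsilon$ and $k \geq 1$. Then
\begin{align*}
q(n,k,\epsilon) &= O\Big(\frac{\log n}{\epsilon^2k} + \log\log n +
\log\frac1\epsilon\Big),\\
q(n,k,\epsilon) &= \Omega\Big(\frac{\log n}{\epsilon^2k + \log(1/\epsilon)} +
\log\log n + \log\frac1\epsilon\Big).
\end{align*}
\end{theorem}
The bounds match if $\epsilon$ is constant or
$k \geq \epsilon^{-2}\log(1/\epsilon)$. For smaller $k$, they and the trivial
bound $q \leq \lceil\log n\rceil$ leave a gap of at most a factor
$O(\log(1/\epsilon))$.
\begin{proof}
For the upper bound, embed the span of the states in $\C^{d_1}$, where
$d_1 < 2n$ is a power of two. Use only
$\min\{k,\lceil\epsilon^{-2}\log n\rceil\}$ of the copies. Apply
Theorem~\ref{thm:qjl} with $r = 1$, $\gamma = 1/2$ and error $\epsilon/3$, so
that $t = O(\epsilon^{-2}\log^2 n)$. Take $d_2$ to be the least power of two
that is large enough. If this exceeds $d_1$, just output one copy.

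For the lower bound, let $q := q(n,k,\epsilon)$ and $D := 2^q$. First take $n$
orthogonal states. Their images $\rho_i$ are at pairwise trace distance at
least $1-\epsilon$, so $q \geq 1$. A volume argument in the real space of
Hermitian matrices gives $n \leq 3^{D^2}$. Also, by~\eqref{eq:fvdg}, the unit
vectors $\sqrt{\rho_i}$ have pairwise inner products between $0$ and
$\sqrt{2\epsilon}$. Any $\lfloor(2\epsilon)^{-1/2}\rfloor$ of them have a
strictly diagonally dominant Gram matrix, so
$D^2 \geq \lfloor(2\epsilon)^{-1/2}\rfloor$. Hence
\begin{equation}
\label{eq:easy}
q = \Omega(\log\log n + \log(1/\epsilon)).
\end{equation}

Now set
\[
p := 16\epsilon^2, \qquad
h := \lceil 6pk + 2\log(8/\epsilon)\rceil, \qquad
\ell := 2h, \qquad
d := \lfloor n^{1/(2\ell)}\rfloor - 1.
\]
We must show that $q = \Omega(\ell^{-1}\log n)$. We may assume
$n^{1/(2\ell)} \geq 6$, since otherwise this follows from $q \geq 1$. In
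particular $\ell \leq \log n$. Take $\nu$ from Fact~\ref{fact:sphere}, which
is supported on at most $n$ points. For a unit vector $u \in \R^d$, define
\[
\ket{\psi_u} := \sqrt{1-p}\,\ket{0} + \sqrt{p}\,\ket{u} \in \C \oplus \C^d.
\]
Let $\Lambda$ satisfy~\eqref{eq:preserve} for the states $\psi_u$ with $u$ in
the support of $\nu$.

We have $\langle\psi_u,\psi_v\rangle = 1 - p(1 - \langle u,v\rangle) \in [0,1]$.
Therefore
\[
\dist(\psi_u,\psi_v) \geq \sqrt{p(1 - \langle u,v\rangle)}
\geq \sqrt{p/2}\,(1 - \langle u,v\rangle).
\]
For independent $u, v$ drawn from $\nu$, the right side has mean
$\sqrt8\,\epsilon$. So the two outputs of $\Lambda$ differ by at least
$3.6\epsilon$ in trace norm on average.

Let $\Psi_u$ be the component of $\ket{\psi_u}^{\otimes k}$ in which at most
$h$ registers are orthogonal to $\ket{0}$. The number of such registers is
binomial with mean $pk \leq h/6$. By a Chernoff bound, the omitted component
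has squared norm at most $2^{-h} \leq \epsilon^2/64$. Thus
$R(u) := \Lambda(\ketbra{\Psi_u})$ is within $\epsilon/4$ of the true output
in trace norm. Its entries are polynomials of degree at most $\ell$ in $u$,
and $\|R(u)\|_1 \leq 1$ on the whole sphere. By~\eqref{eq:variance},
\[
9\epsilon^2 \leq \big(\E\|R(u) - R(v)\|_1\big)^2
\leq D\,\E\|R(u) - R(v)\|_2^2
\leq \frac{2D^3\ell^2}{d-1}.
\]
Since $d - 1 \geq n^{1/(2\ell)}/2$, this gives
$3q \geq (\log n)/(2\ell) - 2\log(\ell/\epsilon)$. The last term is $O(q)$
by~\eqref{eq:easy}, which finishes the proof.
\end{proof}

For constant $\epsilon$, the lower bound survives if each copy is replaced by
a query to the reflection $I - (\ket{0} - \ket{u})(\bra{0} - \bra{u})$, which
prepares $\ket{u}$ from $\ket{0}$ and is its own inverse. After $k$ queries
the output density matrix has degree at most $4k$ in $u$. So the same
argument applies to the states $\ket{u}$, with $\ell = 4k$ and no truncation.

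\section{An application}
\label{sec:application}
In quantum fingerprinting~\cite{BCWdW}, Alice and Bob know their inputs and
send short messages to a referee. Suppose instead that Alice receives $k$
copies of an unknown state $\psi$, and Bob receives $k$ copies of an unknown
state $\phi$. Both come from a known set of $n$ pure states. The referee must
estimate $|\langle\psi,\phi\rangle|^2$ to within $0.1$, with probability at
least $0.9$. We assume that $k$ exceeds a suitable absolute constant.

The obvious protocol sends a few copies of each state, at a cost of
$O(\log n)$ qubits. Theorem~\ref{thm:qjl} gives a better one. Fix one channel
$\Lambda$ with $\epsilon = 0.01$, with the other parameters chosen as in the
proof of Theorem~\ref{thm:tight}.
\begin{enumerate}
\item
Each player splits the copies into a large constant number of batches,
applies $\Lambda$ to each batch, and sends the compressed registers.
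\item
The referee pairs up the registers and performs SWAP tests. If a fraction $f$
of the tests accept, the estimate is $2f-1$.
\end{enumerate}
The mean of the estimate is within $0.03$ of $|\langle\psi,\phi\rangle|^2$, so
a constant number of batches suffices. The protocol uses no shared randomness
and costs
\[
O\Big(\frac{\log n}{k} + \log\log n\Big) \text{ qubits.}
\]

For the worst set of $n$ states this is optimal, even if Alice and Bob may
exchange any number of quantum messages (without prior entanglement or shared
randomness). Orthogonal states give the equality problem, which needs
$\Omega(\log\log n)$ qubits~\cite{Kremer}. For the other term, use
Fact~\ref{fact:sphere} with $\ell = 2k$ and
$d = \lfloor n^{1/(4k)}\rfloor - 1$. We may assume $d \geq 100$, and hence
$k \leq \log n$. Independent $u,v$ drawn from $\nu$ have
$\E\langle u,v\rangle^2 = 1/d$. So a correct protocol distinguishes them from
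an equal pair with advantage at least $3/4$. Suppose it communicates $c$
qubits, including the answer. By the standard decomposition of
protocols~\cite{Yao,Kremer}, its acceptance probability is
$\sum_{i=1}^{4^c} f_i(u)g_i(v)$. Here each $f_i$ and $g_i$ is the expectation
of a contraction in $k$ copies of the input. It is thus a complex polynomial
of degree at most $\ell$ and modulus at most one on the sphere. The advantage
is the sum of the covariances of $f_i$ and $g_i$. Hence
\[
\frac34 \leq 4^c\cdot\frac{2\ell^2}{d-1},
\]
which gives $c \geq (\log n)/(8k) - O(\log\log n)$, as required.

\paragraph{Remark:}
The channel of Theorem~\ref{thm:qjl} cannot always be efficient. Take a
family of pseudorandom states~\cite{JLS} on $N$ qubits with keys of length
$\mathrm{poly}(N)$. With $k = \mathrm{poly}(N)$ copies, the theorem compresses
them to $O(\log N)$ qubits. A SWAP test on two outputs then distinguishes
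equal keys from independent keys with constant advantage. For Haar random
states, the advantage of the same test is $2^{-N}\mathrm{poly}(N)$,
by~\eqref{eq:variance} on the sphere of $\R^{2^{N+1}}$. A polynomial size
circuit for the channel would therefore break pseudorandomness. We leave open
which structured families admit efficient filters.

\section{Proof of Proposition~\ref{prop:filter}}
\label{sec:filterproof}
Put $\kappa := (\ln 2n)/k$ and $w := \kappa/(1+\kappa)$, so that
$w \leq \min\{1,\kappa\}$. Let $\mathcal{F}$ be the set of operators $F$ with
$\|F\| \leq 1$ and $\Tr_A(FF^\dagger) \leq mI$. It is compact and convex,
because $F \mapsto \|\Tr_A(FF^\dagger)\|^{1/2}$ is a norm. For each of the $2n$
labels $y \in \{1,2\} \times [n]$, define a loss on states $\omega$ of
$A \otimes B$ by
\begin{align*}
L_{(1,x)}(F,\omega) &:= 1 - \re\Tr[F\omega] - 2\Tr[P_x^\perp\omega],\\
L_{(2,x)}(F,\omega) &:= w\Tr[(I-F)^\dagger P_x(I-F)\,\omega].
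\end{align*}
We need one $F \in \mathcal{F}$ with $L_y(F,\sigma^{\otimes k}) \leq 10\delta$
for all $y$ and $\sigma$.

The losses are convex in $F$ and affine in $\omega$. By the minimax
theorem~\cite{Sion}, it suffices to fix a finitely supported distribution on
pairs $(y,\sigma)$ and find $F \in \mathcal{F}$ with average loss at most
$10\delta$. Let $Y$ be the random label and $\mu$ its distribution. Let
$\rho^y$ be the conditional expectation of $\sigma^{\otimes k}$ given $Y = y$.
The average loss is $\sum_y \mu_y L_y(F,\rho^y)$.

\paragraph{Choosing how many copies to use.}
Call the registers $A_1,\ldots,A_k$, with $A = A_1$. By the chain rule,
\[
\sum_{i=1}^k I(Y : A_i \,|\, A_1 \cdots A_{i-1}) = I(Y : A_1 \cdots A_k)
\leq \ln 2n.
\]
Each $\rho^y$ is permutation invariant, so
$I(Y : A_1 | A_2 \cdots A_i) \leq \kappa$ for some $i$. Our filter will act as
the identity on the registers after $A_i$. We may therefore trace them out
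and assume from now on that $I(Y:A|B) \leq \kappa$.

\paragraph{A test that is nearly optimal for each label.}
Let $\rho := \sum_y\mu_y\rho^y$. For $z > 0$, put
\[
M_y := \rho^y - z^{-1}I_A \otimes \rho^y_B,
\]
and let $Q$ project onto the positive eigenspace of $\sum_y\mu_yM_y$. Define
the nonnegative numbers
\[
g_y := \Tr(M_y)_+ - \Tr[QM_y], \qquad
c_y := z^{-1}\Tr[Q(I_A \otimes \rho^y_B)],
\]
and their $\mu$-averages $g(z)$ and $c(z)$. By the definition of $g_y$,
\begin{equation}
\label{eq:regret}
\Tr[(Q' - Q)M_y] \leq g_y \qquad \text{for every } 0 \leq Q' \leq I.
\end{equation}
Moreover $c(z) \leq \Tr[Q\rho] \leq 1$, since
$\Tr[Q\rho] - c(z) = h_\rho(z) \geq 0$.

Choose $z$ at random, with $\ln z$ uniform on an interval of length
$\kappa/\delta$ whose left endpoint is $\ln(r/\delta)$. Thus
\begin{equation}
\label{eq:range}
r/z \leq \delta, \qquad z/\delta \leq r\delta^{-2}e^{\kappa/\delta} = m.
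\end{equation}
We have $g(z) = \sum_y\mu_yh_{\rho^y}(z) - h_\rho(z)$. So by
Fact~\ref{fact:frenkel}, $\int_0^\infty g(z)\,dz/z \leq \kappa$. Next, using
$Q$ as a test in the definition of $h_\rho(2z)$ gives
$c(z) \leq 2(h_\rho(2z) - h_\rho(z))$. As $0 \leq h_\rho \leq 1$, the integral
of $c(z)\,dz/z$ over any interval is at most $2\ln 2 \leq 2$. Therefore
\begin{equation}
\label{eq:means}
\E_z g(z) \leq \delta, \qquad \E_z c(z) \leq 2\delta/\kappa.
\end{equation}

\paragraph{The filter.}
Let $S$ be the projection on $B$ onto the eigenspaces of $\Tr_A Q$ with
eigenvalue at most $z/\delta$, and set
\[
F := (I_A \otimes S)\,Q.
\]
Then $\|F\| \leq 1$ and $\Tr_A(FF^\dagger) = S(\Tr_AQ)S \leq mI$
by~\eqref{eq:range}. So $F \in \mathcal{F}$. Put
$s_y := \Tr[S^\perp\rho^y_B]$. By Markov's inequality,
\begin{equation}
\label{eq:markov}
\sum_y\mu_ys_y \leq \frac{\delta}{z}\Tr[\rho_B\Tr_AQ] = \delta\,c(z)
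\leq \delta.
\end{equation}

\paragraph{The loss for $y = (1,x)$.}
Take $Q' = P_x \otimes I_B$ in~\eqref{eq:regret}. Since
$z^{-1}\Tr[P_x \otimes \rho^y_B] \leq r/z \leq \delta$, we get
\[
\Tr[Q^\perp\rho^y] \leq \Tr[P_x^\perp\rho^y] + \delta + g_y.
\]
Now $I - F = S^\perp + Q^\perp - S^\perp Q^\perp$. By the Cauchy-Schwarz
inequality,
$|\Tr[S^\perp Q^\perp\rho^y]| \leq \frac12(s_y + \Tr[Q^\perp\rho^y])$. Hence
$1 - \re\Tr[F\rho^y] \leq 2s_y + 2\Tr[Q^\perp\rho^y]$, and so
\[
L_y(F,\rho^y) \leq 2\delta + 2g_y + 2s_y.
\]

\paragraph{The loss for $y = (2,x)$.}
This time take $Q' = Q + Q^\perp P_xQ^\perp$, which lies between $0$ and $I$.
Write $G := (I_A \otimes \rho^y_B)^{1/2}$. By~\eqref{eq:regret},
\begin{align*}
\Tr[Q^\perp P_xQ^\perp\rho^y]
&\leq g_y + z^{-1}\|P_xQ^\perp G\|_2^2\\
&\leq g_y + 2z^{-1}\|P_xG\|_2^2 + 2z^{-1}\|QG\|_2^2
\;\leq\; g_y + 2\delta + 2c_y.
\end{align*}
We have $I - F = S^\perp + SQ^\perp$. The projections $S$ and $P_x$ act on
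different systems, so they commute. Consequently
\[
(I-F)^\dagger P_x(I-F) = S^\perp P_x + Q^\perp SP_xQ^\perp
\leq S^\perp + Q^\perp P_xQ^\perp,
\]
and
\[
L_y(F,\rho^y) \leq w(s_y + g_y + 2\delta + 2c_y)
\leq 2\delta + g_y + s_y + 2\kappa c_y.
\]

\medskip
Combining the two cases with~\eqref{eq:markov}, we obtain
\[
\sum_y\mu_yL_y(F,\rho^y) \leq 4\delta + 2g(z) + 2\kappa\,c(z).
\]
By~\eqref{eq:means}, the right side has mean at most $10\delta$. Some value
of $z$ therefore gives the filter we need. \qed

\section{Proof of Proposition~\ref{prop:isometry}}
\label{sec:isometryproof}
We first treat Gaussian matrices by decoupling and iterating the Khintchine
inequality, as in~\cite{HP}. We then pass to Haar unitaries by convexity, and
to designs by comparing moments as in~\cite{Low,Sen}.

Write $b = \sum_{a=1}^{d_1}\ket{a} \otimes b_a$ with $b_a : K \to B$. The
hypotheses say that
\[
\sum_a b_a^\dagger b_a \leq I, \qquad \sum_a b_ab_a^\dagger \leq mI.
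\]
For a $d_2 \times d_1$ matrix $T$, let $X(T) := b^\dagger(T^\dagger T - I)b$.

\paragraph{Gaussian matrices.}
Let $G$ have entries $\xi_{ia}/\sqrt{d_2}$, where the $\xi_{ia}$ are
independent standard complex Gaussians. Put
\[
N_i := \sum_a\xi_{ia}b_a, \qquad
Z := (G \otimes I_B)\,b = d_2^{-1/2}\sum_{i=1}^{d_2}\ket{i} \otimes N_i.
\]
Fact~\ref{fact:khintchine} gives $\|N_i\|_{L_t} \leq C_1\sqrt{tm}$. The two
variance terms for $Z$ are at most $m/d_2 \leq 1$ and $1$, so it also gives
$\|Z\|_{L_t} \leq C_1\sqrt t$.

Let $Z'$ be an independent copy of $Z$. Conditioned on $Z$, the matrix
$Z^\dagger Z' = d_2^{-1}\sum_{i,a}\xi'_{ia}N_i^\dagger b_a$ is a Gaussian
series. Its variance terms satisfy
\[
\frac{1}{d_2^2}\Big\|\sum_{i,a}N_i^\dagger b_ab_a^\dagger N_i\Big\|
\leq \frac{m}{d_2}\|Z\|^2, \qquad
\frac{1}{d_2^2}\Big\|\sum_{i,a}b_a^\dagger N_iN_i^\dagger b_a\Big\|
\leq \frac{1}{d_2^2}\sum_i\|N_i\|^2.
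\]
By Minkowski's inequality, the square root of each right hand side has $L_t$
norm at most $C_1\sqrt{tm/d_2}$. Applying Fact~\ref{fact:khintchine}
conditionally,
\[
\|Z^\dagger Z'\|_{L_t} \leq 2C_1^2\,t\sqrt{m/d_2}.
\]
Now $X(G) = Z^\dagger Z - \E[Z'^\dagger Z']$. The matrices
$Z_\pm := (Z \pm Z')/\sqrt2$ are again independent copies of $Z$, and
$Z^\dagger Z - Z'^\dagger Z' = Z_+^\dagger Z_- + Z_-^\dagger Z_+$. By Jensen's
inequality,
\begin{equation}
\label{eq:gauss}
\|X(G)\|_{L_t} \leq 4C_1^2\,t\sqrt{m/d_2}.
\end{equation}

\paragraph{Haar unitaries.}
Let $P$ project onto the range of $G^\dagger$. It is a Haar random projection
of rank $d_2$. By unitary invariance,
$\E[G^\dagger G \,|\, P] = (d_1/d_2)P$. This matrix has the same distribution
as $T_j^\dagger T_j$ for Haar random $U$. So by Jensen's inequality, the
bound~\eqref{eq:gauss} holds for $X(T_j)$ under the Haar measure.

\paragraph{Designs.}
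Let $\Delta_0 := (d_1/d_2)\Pi_j^\dagger\Pi_j - I$, so that
$\|\Delta_0\|_2 \leq d_1$. We have
\[
X(T_j) = \sum_{a,a'}(U^\dagger\Delta_0U)_{aa'}\,b_a^\dagger b_{a'}.
\]
It follows that
\[
\Tr[X(T_j)^t] =
\Tr[\Delta_0^{\otimes t}\,U^{\otimes t}\,\Omega\,(U^\dagger)^{\otimes t}]
\]
for a fixed $d_1^t \times d_1^t$ matrix $\Omega$. Each entry of $\Omega$ is
the trace of a product of contractions on $K$, so
$\|\Omega\|_2 \leq e^td_1^t$. The expectations of $\Tr[X(T_j)^t]$ under the
TPE and under the Haar measure therefore differ by at most
$d_1^{-3t} \cdot d_1^t \cdot e^td_1^t = (e/d_1)^t$. Since $t$ is even,
$\|X\|^t \leq \Tr[X^t] \leq e^t\|X\|^t$ for Hermitian $X$ on $K$. Thus, under
the TPE,
\[
\|X(T_j)\|_{L_t} \leq 4eC_1^2\,t\sqrt{m/d_2} + e/d_1
\leq C_2\,t\sqrt{m/d_2}. \tag*{\qed}
\]

\begin{thebibliography}{99}

\bibitem{ALL}
A.~Anshu, Z.~Landau and Y.~Liu.
Distributed quantum inner product estimation.
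{\em Proc. STOC}, 2022.

\bibitem{BH}
F.~Brand\~ao and A.~Harrow.
Quantum de Finetti theorems under local measurements with applications.
{\em Commun. Math. Phys.} 353, 2017.

\bibitem{BHH}
F.~Brand\~ao, A.~Harrow and M.~Horodecki.
Local random quantum circuits are approximate polynomial-designs.
{\em Commun. Math. Phys.} 346, 2016.

\bibitem{BCWdW}
H.~Buhrman, R.~Cleve, J.~Watrous and R.~de~Wolf.
Quantum fingerprinting.
{\em Phys. Rev. Lett.} 87, 2001.

\bibitem{FHS}
O.~Fawzi, P.~Hayden and P.~Sen.
From low-distortion norm embeddings to explicit uncertainty relations and
efficient information locking.
{\em J. ACM} 60, 2013.

\bibitem{Frenkel}
P.~Frenkel.
Integral formula for quantum relative entropy implies data processing
inequality.
{\em Quantum} 7, 1102, 2023.

\bibitem{HP}
U.~Haagerup and G.~Pisier.
Bounded linear operators between $C^*$-algebras.
{\em Duke Math. J.} 71, 1993.

\bibitem{HMS}
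A.~Harrow, A.~Montanaro and A.~Short.
Limitations on quantum dimensionality reduction.
{\em Proc. ICALP}, 2011. arXiv:1012.2262.

\bibitem{HH}
M.~Hastings and A.~Harrow.
Classical and quantum tensor product expanders.
{\em Quantum Inf. Comput.} 9, 2009.

\bibitem{HT}
C.~Hirche and M.~Tomamichel.
Quantum R\'enyi and $f$-divergences from integral representations.
{\em Commun. Math. Phys.} 405, 2024.

\bibitem{HOW}
M.~Horodecki, J.~Oppenheim and A.~Winter.
Quantum state merging and negative information.
{\em Commun. Math. Phys.} 269, 2007.

\bibitem{HKP}
H.-Y.~Huang, R.~Kueng and J.~Preskill.
Predicting many properties of a quantum system from very few measurements.
{\em Nature Physics} 16, 2020.

\bibitem{JRS}
R.~Jain, J.~Radhakrishnan and P.~Sen.
A property of quantum relative entropy with an application to privacy in
quantum communication.
{\em J. ACM} 56, 2009.

\bibitem{JLS}
Z.~Ji, Y.-K.~Liu and F.~Song.
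Pseudorandom quantum states.
{\em Proc. CRYPTO}, 2018.

\bibitem{JL}
W.~Johnson and J.~Lindenstrauss.
Extensions of Lipschitz mappings into a Hilbert space.
{\em Contemp. Math.} 26, 1984.

\bibitem{Kremer}
I.~Kremer.
{\em Quantum communication}.
Master's thesis, Hebrew University, 1995.

\bibitem{Low}
R.~Low.
Large deviation bounds for $k$-designs.
{\em Proc. R. Soc. A} 465, 2009.

\bibitem{LT}
A.~Lowe and X.~Tan.
Random dimension reduction and learning symmetric properties of quantum
states.
arXiv:2606.23592, 2026.

\bibitem{Sen}
P.~Sen.
A quantum Johnson-Lindenstrauss lemma via unitary $t$-designs.
arXiv:1807.08779, 2018.

\bibitem{Sion}
M.~Sion.
On general minimax theorems.
{\em Pacific J. Math.} 8, 1958.

\bibitem{SH}
C.~Stark and A.~Harrow.
Compressibility of positive semidefinite factorizations and quantum models.
{\em IEEE Trans. Inf. Theory} 62, 2016.

\bibitem{Tropp}
J.~Tropp.
User-friendly tail bounds for sums of random matrices.
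{\em Found. Comput. Math.} 12, 2012.

\bibitem{Winter}
A.~Winter.
Quantum and classical message identification via quantum channels.
{\em Quantum Inf. Comput.} 4, 2004.

\bibitem{YB}
Y.~Yang and A.~Barron.
Information-theoretic determination of minimax rates of convergence.
{\em Ann. Statist.} 27, 1999.

\bibitem{Yao}
A.~Yao.
Quantum circuit complexity.
{\em Proc. FOCS}, 1993.

\end{thebibliography}

\end{document}
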